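\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\pr}{\operatorname{\mathsf{P}}}
\newcommand{\expec}{\operatorname{\mathsf{E}}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bone}{\boldsymbol{1}}

\title{Sorting Poisson points along extreme directions}
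\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An extreme event may involve one group of variables on one occasion and a different group on the next. The mixture model of Mourahib, Kiriliouk and Segers assigns an independent max-stable factor to each such group, or \emph{extreme direction}. Their representation theorem says that the model produces every multivariate extreme-value distribution, and hence every multivariate generalized Pareto distribution.

We give a simpler proof. The points of one Poisson process are sorted according to which of their coordinates are positive, and the maximum is taken within each class. A single formula shows that the rescaled class maxima are independent and max-stable, with the required margins and extreme directions. The representation is then the statement that an overall maximum is the largest of the class maxima. The only result assumed is the standard description of the exponent measure, an object already needed to state the theorem.
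\end{abstract}

\section{Introduction}

Storms hit some regions and spare others, and losses may spread through one sector of a market without reaching the rest. A model for multivariate extremes should therefore specify which groups of variables can be large while the remaining ones are not. These groups correspond to the faces of the positive orthant that carry mass under the exponent measure \cite{GSC17,SWT20}. Following \cite{MKS25}, we call them \emph{extreme directions}.

Mourahib, Kiriliouk and Segers \cite{MKS25} introduced a \emph{mixture model}: a component-wise maximum of independent, rescaled max-stable vectors, each having a single extreme direction. It extends the max-linear model and the asymmetric logistic model \cite{T90,S03}. Their Theorem~4.8 shows that every multivariate extreme-value (mev) distribution with unit-Fr\'echet margins is of this form, with one factor per extreme direction, so that every multivariate generalized Pareto (mgp) distribution is covered too. The model has since been used for estimation \cite{MKS26} and for graphical modeling \cite{MES26}.

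The proof in \cite{MKS25}, the only one we know of, builds the factors separately and then identifies what has been built. After restricting the exponent measure to each face and rescaling it, the argument has three stages:
\begin{enumerate}
\item[(i)] Each of the new measures is taken to define a max-stable random vector. This relies on the converse half of the characterization of mev distributions, usually proved by a Poisson construction \cite[Propositions~5.8 and~5.11]{R87}.
\item[(ii)] The law of a mixture of independent such vectors is obtained from a separate result \cite[Theorem~4.4]{MKS25}.
\item[(iii)] The rescalings and projections are inverted, and the pieces are added to recover the original measure.
\end{enumerate}

We start from a single Poisson process whose maximum already has the prescribed law, and take it apart. This one construction replaces those behind (i), and we carry it out in full. Stages (ii) and (iii) are no longer needed, because the representation holds as an almost sure identity. The coefficients and factor laws are those of \cite{MKS25}. This is unavoidable, as they are unique (Proposition~\ref{prop:unique}); what becomes simpler is the verification.

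The tools are classical. Poisson representations of extreme-value laws go back to Balkema and Resnick \cite{BR77} and de Haan \cite{dH84}, and Coles and Tawn \cite{CT91} treat the angular measure face by face. The closest earlier technique is the decomposition of a max-stable process into independent parts according to its spectral functions; see Wang and Stoev \cite[Theorem~4.2]{WS10} and especially Dombry and Kabluchko \cite[Lemma~16]{DK18}, \cite[Lemma~5]{DK17}, who sort the Poisson points of a stationary process into shift-invariant cones. We borrow this idea, though none of these decomposition results. Our contribution is the observation that, applied to the faces of the orthant, it gives the entire representation theorem directly.

Section~\ref{sec:background} fixes notation and states the one fact about Poisson processes that we need. Section~\ref{sec:mixture} presents the theorem and the uniqueness of the representation, and Section~\ref{sec:conclusion} concludes. The two appendices contain the proofs.

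\section{Background}
\label{sec:background}

\paragraph{Notation.}
The variables are indexed by $D=\{1,\ldots,d\}$. Vectors are set in bold; inequalities, suprema and exponentials act on them coordinate by coordinate, and $\sup\emptyset=0$. The space $\EE=[0,\infty)^d\setminus\{\bzero\}$ is the disjoint union of its faces
\[
  \EE_J=\{\by\in\EE : y_j>0 \text{ iff } j\in J\},\qquad \emptyset\ne J\subseteq D .
\]
We put $[\bzero,\bx]^c=\{\by\in\EE: y_j>x_j \text{ for some } j\}$. The same notation applies to vectors indexed by a subset of $D$.

\subsection{Multivariate extreme-value distributions}

A cumulative distribution function (cdf) $G$ with unit-Fr\'echet margins, $G_j(t)=\ee^{-1/t}$ for $t>0$, is an mev distribution if and only if it is max-stable, that is, $G^n(n\bx)=G(\bx)$ for all $\bx$ and all integers $n\ge1$. For such a $G$, there is a unique Borel measure $\mu$ on $\EE$, the \emph{exponent measure}, such that
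\begin{equation}
\label{eq:exponent}
  G(\bx)=\exp\{-\mu([\bzero,\bx]^c)\},\qquad \bx\in(0,\infty]^d .
\end{equation}
It is homogeneous and has standardized margins:
\begin{equation}
\label{eq:homog}
  \mu(tB)=\mu(B)/t,\qquad \mu\{\by\in\EE: y_j>t\}=1/t,
\end{equation}
for $t>0$, Borel sets $B\subseteq\EE$ and $j\in D$; see \cite{dHR77} or \cite[Section~5.4]{R87}. This is the only cited result on which our proofs depend.

If a function is already known to be a cdf, and has the form \eqref{eq:exponent} with $\mu$ homogeneous, then substitution shows that it is max-stable. We never assume that a given measure defines a cdf through \eqref{eq:exponent}.

\subsection{Multivariate generalized Pareto distributions}

As in \cite{MKS25}, mgp distributions \cite{RT06} are taken in standardized form. They are the laws of the random vectors $\bY$ in $[-\infty,\infty)^d$ satisfying
\begin{equation}
\label{eq:mgp}
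  \pr[\ee^{\bY}\in B]=\frac{\mu(B\cap[\bzero,\bone]^c)}{\mu([\bzero,\bone]^c)},
  \qquad B\subseteq\EE \text{ Borel},
\end{equation}
where $\mu$ is the exponent measure of some mev distribution $G$ with unit-Fr\'echet margins. The law of $\bY$ is said to be \emph{associated with} $G$, and with any random vector whose cdf is $G$.

\subsection{Poisson points}

The following property of a Poisson process with intensity $\mu$ is all we need. Its textbook proof \cite[Section~2.5]{K93} is recalled in Appendix~\ref{app:background}.

\begin{lemma}
\label{lem:poisson}
Given an exponent measure $\mu$, there is a countable collection $\Pi$ of random points in $\EE$ such that
\begin{equation}
\label{eq:void}
  \pr[\Pi\cap B=\emptyset]=\ee^{-\mu(B)},\qquad B\subseteq\EE \text{ Borel}.
\end{equation}
\end{lemma}

\section{Extreme directions and the mixture model}
\label{sec:mixture}

\subsection{Definitions and representation theorem}

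\begin{definition}[\cite{SWT20,MKS25}]
The \emph{extreme directions} of an mev distribution with exponent measure $\mu$ are the non-empty sets $J\subseteq D$ for which $\mu(\EE_J)>0$.
\end{definition}

\begin{definition}[\cite{MKS25}]
\label{def:mixture}
A \emph{coefficient matrix} is a matrix $A=(a_{jk})\in[0,1]^{d\times r}$ whose rows sum to one and whose \emph{signatures} $J_k=\{j\in D:a_{jk}>0\}$, $k=1,\ldots,r$, are non-empty. A family of \emph{factors} for $A$ consists of independent random vectors $\bZ^{(k)}=(Z^{(k)}_j)_{j\in J_k}$, where $\bZ^{(k)}$ has an mev distribution with unit-Fr\'echet margins and has $J_k$ as its only extreme direction. The resulting \emph{mixture model} is the vector $\bM$ with components
\begin{equation}
\label{eq:mixture}
  M_j=\max_{k:\,j\in J_k} a_{jk}Z^{(k)}_j,\qquad j\in D .
\end{equation}
\end{definition}

\begin{remark}
Definition~4.1 in \cite{MKS25} uses $d$-variate factors whose only extreme direction is $D$, and Remark~4.2 there reduces them to the above form. To go back, fill the coordinates of $\bZ^{(k)}$ outside $J_k$ with copies of one coordinate in $J_k$. The new exponent measure is the image of the old one under the same copying map, so it is homogeneous and concentrated on $(0,\infty)^d$. The vector $\bM$ does not change.
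\end{remark}

The last sentence of the next result is Theorem~4.8 of \cite{MKS25}.

\begin{theorem}
\label{thm:main}
Let $G$ be an mev distribution with unit-Fr\'echet margins, let $\mu$ be its exponent measure, and list its extreme directions without repetition as $J_1,\ldots,J_r$. With $\Pi$ as in Lemma~\ref{lem:poisson}, put
\begin{align}
  a_{jk}&=\mu\{\by\in\EE_{J_k}: y_j>1\}, && j\in D, \label{eq:a}\\
  Z^{(k)}_j&=\sup\{y_j/a_{jk}:\by\in\Pi\cap\EE_{J_k}\}, && j\in J_k. \label{eq:Z}
\end{align}
Then $A=(a_{jk})$ is a coefficient matrix with signatures $J_1,\ldots,J_r$, and $\bZ^{(1)},\ldots,\bZ^{(r)}$ are factors for $A$. The mixture model $\bM$ equals $\sup\Pi$ almost surely and has cdf $G$.

Thus mixture models with pairwise distinct signatures yield all mev distributions with unit-Fr\'echet margins, and their associated mgp distributions exhaust the mgp class.
\end{theorem}

\begin{remark}
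For $\bY$ as in \eqref{eq:mgp}, the second identity in \eqref{eq:homog} gives $a_{jk}=\pr[\ee^{\bY}\in\EE_{J_k}\mid Y_j>0]$. Row $j$ of $A$ is therefore the distribution of the direction of an extreme event, given that variable $j$ exceeds its threshold.
\end{remark}

\subsection{Uniqueness of the representation}

The following complement is not used in the proof of Theorem~\ref{thm:main}. Its first assertion is due to \cite[Theorem~4.4 and Proposition~4.5]{MKS25}. Its second assertion explains why any proof of the theorem must arrive at the same matrix and the same factor laws.

\begin{proposition}
\label{prop:unique}
Every mixture model has an mev distribution $G$ with unit-Fr\'echet margins, whose extreme directions are the signatures of the coefficient matrix. If the signatures are pairwise distinct, then $G$ determines the matrix and the laws of the factors, up to the order of the columns.
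\end{proposition}

\begin{example}[Max-linear model]
For independent unit-Fr\'echet variables $\xi_1,\xi_2,\xi_3$, consider
\[
  M_1=\max(\xi_1/4,\ \xi_2/4,\ \xi_3/2),\qquad M_2=\max(\xi_1/3,\ 2\xi_2/3).
\]
The Poisson points lie on the rays through $(1/4,1/3)$, $(1/4,2/3)$ and $(1/2,0)$. Sorting by face puts the first two rays in one class, which gives
\[
  A=\begin{pmatrix}1/2&1/2\\ 1&0\end{pmatrix},\qquad
  \bZ^{(1)}=\bigl(\max(\xi_1/2,\,\xi_2/2),\ \max(\xi_1/3,\,2\xi_2/3)\bigr),\qquad
  Z^{(2)}_1=\xi_3 .
\]
The components of $\bZ^{(1)}$ are not almost surely equal. By Proposition~\ref{prop:unique}, no max-linear model with distinct signatures has this distribution.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

The factors of the mixture model are the rescaled maxima of one Poisson process over the faces of the orthant. They are independent because the faces are disjoint, and max-stable because the faces are cones. Each has a single extreme direction because all points of a face have the same positive coordinates. Finally, they reproduce the given distribution because the faces cover the space.

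\appendix

\section{Proof of the lemma in Section~\ref{sec:background}}
\label{app:background}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
Partition $\EE$ into the shells $C_m=\{\by:2^m<\max_j y_j\le 2^{m+1}\}$, $m\in\mathbb{Z}$. Their masses $c_m=\mu(C_m)$ are positive and finite by \eqref{eq:homog}. In each shell, place a Poisson$(c_m)$ number $N_m$ of points with law $\mu(\,\cdot\cap C_m)/c_m$, all choices being independent. Let $\Pi$ collect these points. Then
\[
  \pr[\Pi\cap B=\emptyset]
  =\prod_m\expec\bigl[\{1-\mu(B\cap C_m)/c_m\}^{N_m}\bigr]
  =\prod_m\ee^{-\mu(B\cap C_m)}=\ee^{-\mu(B)}. \qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:mixture}}
\label{app:mixture}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The matrix.} Faces are cones, so homogeneity gives
\begin{equation}
\label{eq:scale}
  \mu\{\by\in\EE_{J_k}:y_j>t\}=a_{jk}/t,\qquad t>0 .
\end{equation}
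Letting $t\downarrow0$ shows that $a_{jk}>0$ if and only if $j\in J_k$. The faces not listed are $\mu$-null, so summing over $k$ and using \eqref{eq:homog} gives $\sum_k a_{jk}=1$.

\emph{The factors.} For $\bx^{(k)}\in(0,\infty]^{J_k}$, the inequality $\bZ^{(k)}\le\bx^{(k)}$ says that $\Pi$ misses
\[
  B_k=\{\by\in\EE_{J_k}: y_j/a_{jk}>x^{(k)}_j\text{ for some }j\in J_k\}.
\]
These sets are disjoint, so \eqref{eq:void}, applied to their union, yields
\begin{equation}
\label{eq:joint}
  \pr\bigl[\bZ^{(1)}\le\bx^{(1)},\ldots,\bZ^{(r)}\le\bx^{(r)}\bigr]=\prod_{k=1}^r\ee^{-\mu(B_k)} .
\end{equation}
Setting all arguments but one to $\infty$ and using \eqref{eq:scale}, we see that each $Z^{(k)}_j$ is unit-Fr\'echet, and in particular almost surely finite. The product form shows that the vectors $\bZ^{(k)}$ are independent. By \eqref{eq:joint}, the cdf of $\bZ^{(k)}$ has the form \eqref{eq:exponent}, the measure being the image of $\mu|_{\EE_{J_k}}$ under $\by\mapsto(y_j/a_{jk})_{j\in J_k}$. This image is homogeneous and concentrated on $(0,\infty)^{J_k}$. Hence $\bZ^{(k)}$ is max-stable and its only extreme direction is $J_k$.

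\emph{The maximum.} By \eqref{eq:void}, almost surely every point of $\Pi$ lies in one of the faces $\EE_{J_k}$. Since $y_j=0$ on $\EE_{J_k}$ when $j\notin J_k$, we get, almost surely,
\[
  M_j=\max_{k:\,j\in J_k}\ \sup_{\by\in\Pi\cap\EE_{J_k}}y_j=\sup_{\by\in\Pi}y_j,\qquad j\in D .
\]
Therefore $\pr[\bM\le\bx]=\pr[\Pi\cap[\bzero,\bx]^c=\emptyset]=G(\bx)$ for $\bx\in(0,\infty]^d$, and $\bM$ has cdf $G$.

Any mgp distribution is by definition associated with some such $G$, and hence with the corresponding $\bM$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Let $L_k:(0,\infty)^{J_k}\to\EE_{J_k}$ be the bijection that multiplies coordinate $j$ by $a_{jk}$ and inserts zeros outside $J_k$. Let $\mu_k$ be the image under $L_k$ of the exponent measure of $\bZ^{(k)}$. Then $\mu_k$ is non-zero, homogeneous and concentrated on $\EE_{J_k}$, and $\mu_k\{\by:y_j>t\}=a_{jk}/t$. Since $\bM=\max_k L_k(\bZ^{(k)})$, independence gives
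\[
  \pr[\bM\le\bx]=\prod_{k=1}^r\exp\{-\mu_k([\bzero,\bx]^c)\},\qquad \bx\in(0,\infty]^d .
\]
So $\bM$ is max-stable with unit-Fr\'echet margins and exponent measure $\mu=\sum_k\mu_k$, which charges exactly the faces $\EE_{J_k}$.

If the signatures are distinct, then $\mu_k$ is the restriction of $\mu$ to $\EE_{J_k}$. It follows that $a_{jk}$ is given by \eqref{eq:a}. This determines $L_k$, and the exponent measure of $\bZ^{(k)}$ is the image of $\mu_k$ under $L_k^{-1}$.
\end{proof}

\end{document}
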